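# Pessimism Can Be Made Private: Alignment With General Reward Classes on Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning from human feedback relies on pessimism: one bounds the value of every policy from below and maximizes the bound. Private versions of this method have been built one reward model at a time. We prove a general transfer theorem for finite state, action and record spaces. Take any pessimistic method run on a random subsample of $m$ out of $n$ records. Some differentially private algorithm matches its standard suboptimality bound in expectation on every instance, up to a factor $1+\gamma$ and an inverse-polynomial additive term. Consider contextual bandits with a public prompt distribution, action set $A$ and $b$ protected bits per record. Then $n/m=\widetilde O(b\log|A|/\gamma\epsilon)$ suffices for pure privacy, and $n/m=\widetilde O(\sqrt b\log|A|/\gamma\epsilon)$ suffices for approximate privacy of whole records. Nothing is assumed about the reward class or the feedback model beyond bounded rewards. At this level of generality both bounds are tight up to logarithmic factors, whereas without pessimism the overhead can be linear in $|A|$. The theorem extends to MDPs with unknown transitions. Our algorithms are not computationally efficient.

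## 1 INTRODUCTION

Language models are aligned using prompts and rankings supplied by people (Ouyang et al., 2022). These records can expose medical conditions, political views and trade secrets. Differential privacy (Dwork et al., 2006) limits what the trained model reveals about any one of them.

A preference dataset covers few of the possible responses, so maximizing an estimated reward can select responses about which little is known. The standard remedy is pessimism. It gives guarantees that depend only on how well the data cover one good policy (Xie et al., 2021; Uehara and Sun, 2022; Zhu et al., 2023; Zhan et al., 2024).

The paper *Aligning With Human Values Without Revealing Human Judgements*, cited below as AHV, shows that this guarantee survives privacy when rewards are linear. It perturbs the parameter estimate and the covariance matrix, which together describe a confidence set. AHV leaves general PAC-learnable reward classes open. The obstacle is that a general confidence set has no such summary, and its shape depends on the private prompts.

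We show that the confidence set never has to be released. On finite domains, the existence of a pessimistic method implies the existence of a private algorithm with nearly the same guarantee. The sample overhead does not depend on the reward class.

## 1.1 OUR RESULTS

Let $S$ be the set of prompts and $A$ the set of responses. The protected part of a record takes $e^b$ values. If only a pairwise judgement is protected, then $b=\log 2$. If the whole record is protected, then $b$ is its length.

**Contextual bandits.** Our main result applies to any rule for computing lower confidence bounds.

**Theorem 1.1.** *(Informal) Suppose that all spaces are finite, rewards are bounded, and the target prompt distribution is public. Suppose that a rule applied to $m$ randomly chosen records lower-bounds the values of all policies with probability $1-\eta$. Then there is a private algorithm whose expected suboptimality on every instance is at most*

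$$(1+\gamma)\cdot(\text{expected underestimate of the optimal policy's value})+4\eta+1/n.$$

*It needs $n/m=\widetilde O(b\log|A|/\gamma\epsilon)$ for $\epsilon$-privacy, and $n/m=\widetilde O(\sqrt b\log|A|/\gamma\epsilon)$ for $(\epsilon,\delta)$-privacy of whole records.*

This answers the question of AHV for finite domains, up to factors polylogarithmic in $|S|$, $|A|$, $n$ and $1/\delta$.

**Theorem 1.2.** *(Informal) In the same setting, consider i.i.d. Bradley-Terry-Luce comparisons from any bounded reward class. The usual covering-number rate for pessimism is attainable privately, with the sample size divided by the overhead above. For pseudo-dimension $d$ and single-policy concentrability $C^*$, the expected suboptimality under $(\epsilon,\delta)$-privacy of whole records is*

$$\widetilde O\left(\sqrt{\frac{C^*d}{n}\cdot\frac{\sqrt b\log|A|}{\epsilon}}\right).$$

The overhead cannot be improved in general, and the hypothesis of pessimism cannot be dropped.

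**Theorem 1.3.** *(Informal) For inverse-polynomial $\delta$ and $b$ at least polylogarithmic, there are problems for which both overheads in Theorem 1.1 are necessary up to logarithmic factors. There is also a problem that a non-pessimistic algorithm solves exactly from one record, while private algorithms need $\Omega(|A|)$ records.*

**General MDPs.** The transfer theorem also protects trajectories.

**Theorem 1.4.** *(Informal) Theorem 1.1 holds for finite MDPs of horizon $H$. The factor $\log|A|$ becomes $\log(H|S||A|)$ if the dynamics are public, and $O(H\log(|S||A|))$ if they are unknown.*

**The method.** By minimax duality we may assume a prior on instances. We privately release enough information that, given the release, a small subsample says little more about any event that is not extremely rare. Suboptimality is a sum of products of a *nonnegative* reward gap and an action probability. This lets us show, term by term, that posterior sampling from the private release is within a factor $1+\gamma$ of posterior sampling that also sees the subsample. The latter satisfies the bound of every pessimistic method.

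## 2 PRELIMINARIES

**Notation.** Logarithms are natural. The notation $\widetilde O$ hides powers of logarithms of $n$, $1/\delta$ and the displayed quantities. We write $\mathrm{TV}$ for total variation distance, and $\sqrt P$ for the entrywise square root of a distribution. We use the inequality $\|\sqrt Q-\sqrt P\|_2^2\le \mathrm{KL}(Q\|P)$ and the Donsker-Varadhan inequality

$$\mathbb E_Q h\le \mathrm{KL}(Q\|P)+\log\mathbb E_P e^h. \tag{1}$$

**Offline learning.** The sets $S$ and $A$ and the record space $\mathcal X$ are finite. A *family* is any known set $\Theta$ of instances. An instance $\theta$ specifies rewards and an arbitrary distribution $P_\theta$ on datasets $\mathcal D\in\mathcal X^n$. This includes fixed designs, $K$-wise rankings and dependent records.

Policies are Markov and may be randomized. A policy has value $J_\theta(\pi)\in[0,1]$. We write $J^*_\theta$ for the optimal value and $\mathrm{SubOpt}_\theta(\pi)=J^*_\theta-J_\theta(\pi)$. In a contextual bandit, $J_\theta(\pi)=\mathbb E_{s\sim\rho,\,a\sim\pi(s)}r_\theta(s,a)$, where $r_\theta$ takes values in $[0,1]$. As in AHV, the target distribution $\rho$ is public.

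**Pessimism.** An *evaluator* assigns a number $\hat J(\pi;x)\in[-1,1]$ to each policy $\pi$ and each multiset $x$ of $m$ records. Let $\mathcal D\sim P_\theta$, and let $I$ be a uniform $m$-subset of $[n]$. Define

$$\mathrm{Err}_m(\theta)=\inf_\pi\mathbb E\big[J^*_\theta-\hat J(\pi;\mathcal D_I)\big]+\mathbb E\sup_\pi\big[\hat J(\pi;\mathcal D_I)-J_\theta(\pi)\big]. \tag{2}$$

This is the standard upper bound on the expected suboptimality of a policy maximizing $\hat J$.

Comparisons identify values only up to an offset $o_\theta\in[0,1]$, such as the value of a reference policy. The offset cancels in (2). In particular, if $\hat J(\pi;\mathcal D_I)\le J_\theta(\pi)-o_\theta$ for all $\pi$ with probability $1-\eta$, then every optimal policy $\pi^*$ satisfies

$$\mathrm{Err}_m(\theta)\le\mathbb E\big[J_\theta(\pi^*)-o_\theta-\hat J(\pi^*;\mathcal D_I)\big]+2\eta.$$

## 2.1 DIFFERENTIAL PRIVACY

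Write $\mathcal X=\mathcal X_0\times\mathcal X_1$, where the second field is protected, and put $b=\log|\mathcal X_1|>0$. Two datasets are *neighbors* if they differ only in the protected field of one record. *Whole records are protected* when $|\mathcal X_0|=1$, which is the setting of AHV.

**Definition 2.1.** Write $P\approx_{\epsilon,\delta}P'$ if $P(O)\le e^\epsilon P'(O)+\delta$ and $P'(O)\le e^\epsilon P(O)+\delta$ for all events $O$. An algorithm is $(\epsilon,\delta)$-private if its output laws on all neighbors are so related. It is $\epsilon$-private if this holds with $\delta=0$.

We use post-processing, basic composition and group privacy (Dwork and Roth, 2014). We also use amplification by subsampling (Balle et al., 2018). If an algorithm is $(1,\delta)$-private for whole records, then running it on $n'$ records drawn without replacement, in random order, is $\big(\log(1+(e-1)n'/n),\delta\big)$-private.

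## 3 RELATED WORK

**Private alignment and reinforcement learning:** The closest work is AHV. Qiao and Wang (2023) privatize pessimism in tabular and linear MDPs, and Cho and Sun (2026) study private reward modeling. Weng et al. (2025) treat private preference labels. He and Zhou (2026) study online learning with general function approximation under joint privacy. These works analyze particular algorithms, and for special models they can be sharper than our theorem. For example, the bound of AHV does not involve $b$.

**General privatization:** Sample-and-aggregate (Nissim et al., 2007) privatizes arbitrary estimators, at a cost that grows with the output dimension. Steinke and Steinke (2025) improve it for real-valued statistics. For linear queries, overheads of order $\sqrt b$ and $b$ are known for approximate and pure privacy respectively (Hardt and Rothblum, 2010; Fitzsimons, 2026). Policy learning is not an estimation problem, and Proposition 4.5 shows that it admits no unrestricted transfer theorem of this kind.

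**Ideas used in the proofs:** The comparison of posterior sampling with confidence bounds is due to Russo and Van Roy (2014), and Uehara and Sun (2022) used it offline. Algorithm 1 is an information bottleneck (Tishby et al., 1999), whose connection to strong data processing appears in Anantharam et al. (2013). Algorithm 2 draws on private multiplicative weights and on individual privacy accounting (Feldman and Zrnic, 2021). Its stability test adapts Dwork and Lei (2009) and Ghazi et al. (2023). The lower bound uses fingerprinting (Bun et al., 2014), with a logistic prior as in Peter et al. (2024).

## 4 PRIVATE PESSIMISM FOR CONTEXTUAL BANDITS

### 4.1 THE TRANSFER THEOREM

Let $\epsilon,\gamma\in(0,1]$ and $\beta,\delta\in(0,1/2]$. For $\Lambda\ge1$ and a sufficiently large absolute constant $C_0$, consider the conditions

$$\frac nm\ge C_0\,\frac{\log(\Lambda/\beta)}{\gamma}\cdot\frac{b+\log(m/\beta)}{\epsilon}, \tag{P}$$

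$$\frac nm\ge C_0\,\frac{\log(\Lambda/\beta)}{\gamma}\cdot\frac{\sqrt{b+\log(n/\beta)}\,\log^{5/2}(1/\delta)}{\epsilon}. \tag{A}$$

**Theorem 4.1.** *Fix any family of contextual bandits with public $\rho$ and any evaluator, and let $\Lambda=|A|$. Under (P), there is an $\epsilon$-private algorithm whose output $\hat\pi$ satisfies*

$$\mathbb E\,\mathrm{SubOpt}_\theta(\hat\pi)\le(1+\gamma)\,\mathrm{Err}_m(\theta)+\beta\qquad\text{for every }\theta\in\Theta. \tag{3}$$

*If whole records are protected, then under (A) an $(\epsilon,\delta)$-private algorithm satisfies (3).*

Section A gives the proof. We describe its ingredients here.

A *probe* is a pair $T=(I,x)$ with $I\subseteq[n]$, $|I|=m$ and $x\in\mathcal X^I$. Let $W^0_{\mathcal D}$ be the law of $(I,\mathcal D_I)$ for uniform $I$. Given a kernel $W$ from datasets to probes and a law $Q$ on datasets, write $QW$ for the induced law on probes. Call a law $\mu'$ on datasets *$c$-decoupled for $W$* if

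$$\big\|\sqrt{QW}-\sqrt{\mu'W}\big\|_2^2\le\frac2c\big(1+\mathrm{KL}(Q\|\mu')\big)\qquad\text{for all }Q. \tag{4}$$

**Proposition 4.2.** *Let $\mu$ be any law on datasets, $c\ge1$ and $\beta_0\in(0,1/2]$. Suppose that either*

*(i) $n/m\ge2c\,(b+\log(2m/\beta_0))/\epsilon$, or*

*(ii) whole records are protected and $n/m\ge C_1c\sqrt{b+\log(n/\beta_0)}\log^{5/2}(1/\delta)$, for a large absolute constant $C_1$.*

*Then there are a kernel $W$ and randomized maps $M,\widetilde M$ such that:*

1. *$\widetilde M$ is $\epsilon$-private in case (i) and $(1,\delta)$-private in case (ii).*
2. *$\mathrm{TV}(W_{\mathcal D},W^0_{\mathcal D})\le\beta_0$ for all $\mathcal D$, and $\mathbb E_\mu\mathrm{TV}(M(\mathcal D),\widetilde M(\mathcal D))\le\beta_0$.*
3. *For $\mathcal D\sim\mu$ and $Z=M(\mathcal D)$, the posterior $\mu_Z$ is $c$-decoupled for $W$ with probability at least $1-\beta_0$.*

Section B proves this. In case (i), both maps are Algorithm 1.

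---

**Algorithm 1** Decoupling with pure privacy

**Input:** Dataset $\mathcal D$, law $\mu$, parameters $c,\beta_0$.

1. Obtain $W$ from $W^0$ by replacing each of the probe's $2m$ fields with a uniform value, independently with probability $\beta_0/2m$.
2. For $\psi$ in the convex hull $\Psi$ of $\{W_{\mathcal D'}:\mathcal D'\in\mathcal X^n\}$, define $k_\psi(\mathcal D')=\exp\big(c\sum_TW_{\mathcal D'}(T)\log\psi(T)\big)$.
3. Find a finite convex combination $\bar k=\sum_z\omega_zk_{\psi_z}$, with all $\omega_z>0$, that maximizes $\mathbb E_\mu\log\bar k$.
4. **return** $z$ with probability $\omega_zk_{\psi_z}(\mathcal D)/\bar k(\mathcal D)$.

---

In case (ii), $W=W^0$ and $M$ is Algorithm 2. The private map $\widetilde M$ adds a stability test. For a function $g$ on probes, write $\bar g(\mathcal D)=\mathbb E_Ig(I,\mathcal D_I)$.

---

**Algorithm 2** Decoupling one bit at a time

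**Input:** Dataset $\mathcal D$, law $\mu$, parameters $c,\beta_0$.

For $t=1,\dots,t_{\max}=\lceil nbe^{4c}/\beta_0\rceil$:

1. Let $\mu_t$ be the posterior of the dataset under $\mu$, given the earlier bits $Y_{<t}$.
2. Among functions $g$ from probes to $[-1,1]$, let $g_t$ maximize $\Gamma_t(g)=\log\mathbb E_{\mu_t}e^{c\bar g}-c\,\mathbb E_{\mu_tW^0}[e^g-1]$.
3. If $\Gamma_t(g_t)\le1$, halt the loop. Otherwise draw a bit $Y_t$ with mean $\frac12e^{c(\bar g_t(\mathcal D)-1)}$.

**return** the bits, padded with zeros to length $t_{\max}$.

---

### 4.2 GENERAL REWARD CLASSES

Let $\mathcal R$ be any class of rewards $S\times A\to[0,1]$, and put

$$p_r(s,a_0,a_1)=\big(1+e^{r(s,a_0)-r(s,a_1)}\big)^{-1}.$$

Records are i.i.d. Each consists of a triple from an unknown distribution $\nu$ and a binary label with mean $p_{r^*}$, where $r^*\in\mathcal R$.

Fix a reference policy and let $J'_r(\pi)=J_r(\pi)-J_r(\pi_{\rm ref})$. In the spirit of Zhan et al. (2024), an instance has *concentrability* $C^*\ge1$ if some optimal policy $\pi^*$ satisfies

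$$J'_{r^*}(\pi^*)-J'_r(\pi^*)\le\sqrt{C^*}\,\|p_r-p_{r^*}\|_{L_2(\nu)}\qquad\text{for all }r\in\mathcal R.$$

Let $\mathcal N_m(\alpha)$ be the largest empirical $L_1$ covering number of $\{p_r\}$ at scale $\alpha$ on $m$ points. Choose $\kappa_m>0$ such that $14\,\mathcal N_m(\kappa_m/40)\,e^{-m\kappa_m/2568}\le1/m$.

**Corollary 4.3.** *Let $m\ge2$, and suppose that either case of Theorem 4.1 applies with $\gamma=1$ and $\beta=1/m$. Then an algorithm with the corresponding privacy guarantee, which knows neither $\nu$ nor $C^*$, achieves*

$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le4\sqrt{C^*\kappa_m}+7/m.$$

See Section A.3 for the proof. If $\{p_r\}$ has pseudo-dimension $d\ge1$, one can take $\kappa_m=O(d\log m/m)$ (Haussler, 1995), which gives Theorem 1.2. More generally, a finite bound on the fat-shattering dimension at each scale gives a rate $\kappa_m\to0$ that is independent of the domain (Alon et al., 1997).

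### 4.3 LOWER BOUNDS

**Theorem 4.4.** *Let $G,\ell,d$ and $m\le n$ be positive integers, and let $\epsilon\le1$. Put $\gamma=\beta=1/(10G)$, $k=\lceil\log_2(200G\ell)\rceil$ and $U=\log(2^kd/\epsilon)$. There are a bandit family and an evaluator that never overestimates, with whole records protected, $b=O(dk)$ and $\log|A|=O(\ell k^2)$, for which the following hold.*

1. *An $\epsilon$-private algorithm satisfying (3) requires $n/m>G\ell\lfloor d/\epsilon\rfloor$.*
2. *If $\delta\le\epsilon2^{-k}/\sqrt d$, an $(\epsilon,\delta)$-private algorithm satisfying (3) requires $n/m>G\ell\lfloor\sqrt d/(12\epsilon kU)\rfloor$.*

Thus the factors in (P) and (A) must be multiplied together. The hard family is built to test the general theorem, and it does not use Bradley-Terry-Luce feedback.

**Proposition 4.5.** *There is a one-prompt family in which any single record identifies an optimal action. In this family, every algorithm that is $(1,1/4n)$-private for whole records has expected suboptimality above $1/2$ on some instance whenever $n\le|A|/12$.*

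Both statements are proved in Section C.

## 5 PRIVATE PESSIMISM FOR GENERAL MDPS

Consider MDPs with finite $S$ and $A$, horizon $H$, and rewards in $[0,1/H]$. Records may be trajectory comparisons or any other feedback from a finite set.

**Theorem 5.1.** *Theorem 4.1 holds for any family of such MDPs and any evaluator. One can take $\Lambda=H|S||A|$ if all instances share the initial distribution and transitions, and $\Lambda=H(|S||A|)^H$ otherwise.*

This is proved together with Theorem 4.1 in Section A. The case $H=1$ covers bandits whose target prompt distribution is unknown.

## 6 CONCLUSION AND OPEN PROBLEMS

On finite domains, lower confidence bounds can be converted into privacy at a sample overhead that does not depend on the reward class. For bandits, we have determined the worst-case overhead up to logarithmic factors.

Our algorithms come from a minimax argument and optimize over exponentially large spaces. The main open problem is to find an efficient transfer given suitable optimization oracles. It would also be useful to know which reward classes, besides linear ones, allow the dependence on record length to be removed.

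# A PROOFS OF THE TRANSFER THEOREMS

## A.1 FACTORING THE SUBOPTIMALITY

**Lemma A.1.** *In each setting of Theorems 4.1 and 5.1,*

$$\mathrm{SubOpt}_\theta(\pi)=\sum_jw_j\,u_j(\theta)\,v_j(\pi),$$

*where $u_j$ and $v_j$ take values in $[0,1]$, $w_j\ge0$, and $\sum_jw_j\le\Lambda$.*

*Proof.* For bandits, take $j=(s,a)$, $w_j=\rho(s)$, $u_j=\max_{a'}r_\theta(s,a')-r_\theta(s,a)$ and $v_j=\pi(a|s)$.

For MDPs, let $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)\in[0,1]$. Telescoping gives $\mathrm{SubOpt}_\theta(\pi)=\sum_h\mathbb E_\pi\Delta_h(s_h,a_h)$. Set all $w_j=1$.

If the dynamics are shared, take $j=(h,s,a)$ and $u_j=\Delta_h(s,a)$. Let $v_j$ be the probability that $\pi$ visits $(s,a)$ at step $h$.

Otherwise let $j$ range over the paths $(s_1,a_1,\dots,s_h,a_h)$ with $h\le H$. Take $v_j=\prod_i\pi_i(a_i|s_i)$. Let $u_j$ be $\Delta_h(s_h,a_h)$ times the initial and transition probabilities along the path. $\square$

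## A.2 PRIVATE POSTERIOR SAMPLING

*Proof of Theorems 4.1 and 5.1.* For approximate privacy it suffices to treat $\epsilon=1$. For smaller $\epsilon$, apply that case to $\lfloor\epsilon n/2\rfloor$ records drawn without replacement in random order. This leaves $\mathrm{Err}_m$ unchanged, and amplification gives $(\epsilon,\delta)$-privacy.

**The algorithm for a prior.** Put $\beta_0=\beta/11$, $\tau=\beta_0/\Lambda$ and $c=16\log(e/\tau)/\gamma$. For each $\theta$, choose a policy $\pi_\theta$ that attains the infimum in (2) to within $\beta_0$.

Fix a finitely supported prior on $\theta$, and let $\mu$ be the resulting law of $\mathcal D$. Condition (P) or (A) lets us apply Proposition 4.2. Given $\mathcal D$, draw $Z\sim M(\mathcal D)$ and $T\sim W_{\mathcal D}$ independently. With fresh randomness, draw $\theta'$ from the posterior of $\theta$ given $(Z,T)$, and draw $\theta''$ from the posterior given $Z$ alone. The algorithm outputs $\pi_{\theta''}$. The variables $T$ and $\theta'$ appear only in the analysis.

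**The subsample hardly helps.** Condition on a value $Z=z$ for which $\mu_z$ is $c$-decoupled. The probe then has law $\psi=\mu_zW$. Let $u,v$ be $[0,1]$-valued functions of $\theta$, each with conditional mean at least $\tau$.

Reweight the joint law by $u/\mathbb Eu$. The dataset then has a law $Q_u\le\mu_z/\tau$, and the probe has law

$$\psi_u(T)=Q_uW(T)=\psi(T)\,\mathbb E[u\mid T]/\mathbb Eu.$$

By (4), $\|\sqrt{\psi_u}-\sqrt\psi\|_2^2\le\gamma/8$, and the same holds for $v$. The triangle inequality gives $\sum_T\sqrt{\psi_u\psi_v}\ge1-\gamma/4$. By Cauchy-Schwarz,

$$\mathbb E[u(\theta)v(\theta')]=\mathbb Eu\,\mathbb Ev\sum_T\frac{\psi_u(T)\psi_v(T)}{\psi(T)}\ge\Big(1-\frac\gamma4\Big)^2\mathbb Eu\,\mathbb Ev\ge\frac{\mathbb E[u(\theta)v(\theta'')]}{1+\gamma}.$$

If instead one of the two means is below $\tau$, then $\mathbb E[u(\theta)v(\theta'')]\le\tau$.

Apply these bounds to $u_j(\theta)$ and $v_j(\pi_\theta)$ from Lemma A.1, and sum with weights $w_j$. Then average over $z$. The posteriors that are not decoupled contribute at most $\beta_0$, so

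$$\mathbb E\,\mathrm{SubOpt}_\theta(\pi_{\theta''})\le(1+\gamma)\,\mathbb E\,\mathrm{SubOpt}_\theta(\pi_{\theta'})+2\beta_0. \tag{5}$$

**Posterior sampling inherits pessimism.** The pairs $(\theta,T)$ and $(\theta',T)$ have the same law. Hence

$$\begin{aligned}\mathbb E\,\mathrm{SubOpt}_\theta(\pi_{\theta'})&=\mathbb E\big[J^*_{\theta'}-\hat J(\pi_{\theta'};T)\big]+\mathbb E\big[\hat J(\pi_{\theta'};T)-J_\theta(\pi_{\theta'})\big]\\&\le\mathbb E\Big[J^*_\theta-\hat J(\pi_\theta;T)+\sup_\pi\big(\hat J(\pi;T)-J_\theta(\pi)\big)\Big].\end{aligned}$$

The last integrand lies in $[0,3]$, so replacing $W$ by $W^0$ changes its mean by at most $3\beta_0$. The right side is therefore at most $\mathbb E\,\mathrm{Err}_m(\theta)+4\beta_0$.

Now feed the algorithm $\widetilde M(\mathcal D)$ in place of $Z$, returning a fixed policy if the posterior is undefined. This makes it private and costs at most another $\beta_0$. By (5), its average suboptimality is at most $(1+\gamma)\mathbb E\,\mathrm{Err}_m(\theta)+11\beta_0$. Thus (3) holds on average over the prior.

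**Removing the prior.** A randomized Markov policy can be replaced by a random deterministic one, with the same expected value on every instance. To do so, draw its action at every step and state in advance. We may therefore assume a finite output set.

The private algorithms then form a compact convex polytope, on which each left side of (3) is affine. By the minimax theorem, the bound for all priors implies that any finite collection of the constraints (3) is feasible. By compactness, all of them are feasible together. $\square$

## A.3 GENERAL REWARD CLASSES

*Proof of Corollary 4.3.* Let $L(r)$ be the mean squared error of $p_r$ on the $m$ sampled records, which are i.i.d. We use Theorem 11.4 of Györfi et al. (2002), with their parameters $B=1$, $\epsilon=1/2$ and $\alpha=\beta=\kappa_m$. It states that

$$L(r)-L(r^*)\ge\tfrac12\|p_r-p_{r^*}\|_{L_2(\nu)}^2-\kappa_m\qquad\text{for all }r\in\mathcal R,$$

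except with probability $14\,\mathcal N_m(\kappa_m/40)e^{-m\kappa_m/2568}\le1/m$.

Let $\mathcal C=\{r:L(r)\le\inf L+\kappa_m\}$ and $\hat J(\pi)=\inf_{r\in\mathcal C}J'_r(\pi)$. On the event above, $r^*\in\mathcal C$, and every $r\in\mathcal C$ has $\|p_r-p_{r^*}\|_{L_2(\nu)}\le2\sqrt{\kappa_m}$. So $\hat J\le J'_{r^*}$ and $J'_{r^*}(\pi^*)-\hat J(\pi^*)\le2\sqrt{C^*\kappa_m}$. It follows that $\mathrm{Err}_m\le2\sqrt{C^*\kappa_m}+3/m$. Now apply Theorem 4.1. $\square$

# B PROOFS FOR PRIVATE DECOUPLING

## B.1 PURE PRIVACY

*Proof of Proposition 4.2(i).* A union bound gives $\mathrm{TV}(W_{\mathcal D},W^0_{\mathcal D})\le\beta_0$. The set $\Psi$ is compact and its members are strictly positive. The convex hull of the functions $k_\psi$ is therefore compact, so the maximizer $\bar k$ exists.

**Privacy.** Put $L=b+\log(2m/\beta_0)$. Changing one protected field of a probe changes its probability under any $W_{\mathcal D}$ by a factor of at most $e^L$. The same then holds for every $\psi\in\Psi$.

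Probes of neighboring datasets can be coupled to differ with probability at most $m/n$, and then only in one protected field. So $\log k_\psi$ changes by at most $cLm/n\le\epsilon/2$ between neighbors. The same holds for $\log\bar k$, and Algorithm 1 is $\epsilon$-private.

**Decoupling.** First-order optimality gives $\mathbb E_\mu[k_\psi/\bar k]\le1$ for all $\psi\in\Psi$. The $\omega$-average of these expectations over the $\psi_z$ is $1$, so equality holds at each $\psi_z$. Hence $\mu_z=\mu k_{\psi_z}/\bar k$, and $\mathbb E_{\mu_z}[k_\psi/k_{\psi_z}]\le1$ for all $\psi\in\Psi$. Taking $\psi=QW$ and using (1), we get

$$c\,\mathrm{KL}(QW\|\psi_z)=\mathbb E_Q\log\frac{k_{QW}}{k_{\psi_z}}\le\mathrm{KL}(Q\|\mu_z).$$

The choice $Q=\mu_z$ shows that $\psi_z=\mu_zW$. Thus (4) holds for every $z$. $\square$

## B.2 ALGORITHM 2 DECOUPLES

The rest of Section B proves case (ii). Unless stated otherwise, probabilities refer to running Algorithm 2 on $\mathcal D\sim\mu$.

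**Lemma B.1.** *With probability at least $1-\beta_0$, the loop halts in step 3. The posterior is then $c$-decoupled for $W^0$.*

*Proof.* Suppose that a bit is drawn at time $t$, with mean $a=a(\mathcal D)\ge a_{\min}=e^{-2c}/2$. Since $\Gamma_t(g_t)>1$ and $e^g-1\ge g$, we have $\log\mathbb E_{\mu_t}a-\mathbb E_{\mu_t}\log a>1$. By Taylor's theorem, the left side is at most $\mathrm{Var}(a)/(2a_{\min}^2)$. By Pinsker's inequality, the bit carries at least $2\mathrm{Var}(a)\ge e^{-4c}$ nats of conditional information about $\mathcal D$.

The entropy of $\mathcal D$ is at most $nb$. So the expected number of bits drawn is at most $nbe^{4c}$, and Markov's inequality gives the first claim.

Now suppose that the loop halts at time $t$. Let $\psi=\mu_tW^0$, take $Q\ll\mu_t$, and put $f=QW^0/\psi$. By (1), every $g$ with values in $[-1,1]$ satisfies

$$c\,\mathbb E_\psi[fg-e^g+1]\le1+\mathrm{KL}(Q\|\mu_t).$$

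Take $g=\mathrm{clip}(\log f)$, where clip truncates to $[-1,1]$. The integrand equals $1-1/e-f$ for $f<1/e$, equals $f\log f-f+1$ on $[1/e,e]$, and equals $f-e+1$ for $f>e$. In each range it is at least $\frac12(\sqrt f-1)^2$. This proves (4). $\square$

## B.3 EACH RECORD HAS SMALL TOTAL INFLUENCE

Let $\psi=\mu_tW^0$, and let $\psi^+$ be the law of the probe after further conditioning on $Y_t=1$. At $g_t$ we have $\partial\Gamma_t/\partial g(T)=c\,\big(\psi^+(T)-\psi(T)e^{g_t(T)}\big)$. Optimality and Bayes' rule give, for $\mathcal D$ in the support of $\mu$,

$$g_t(I,\mathcal D_I)=\mathrm{clip}\left(\log\frac{\mathbb P[Y_t=1\mid Y_{<t},\mathcal D_I]}{\mathbb P[Y_t=1\mid Y_{<t}]}\right). \tag{6}$$

Let $\mathcal D^{-F}$ denote $\mathcal D$ with the records at positions $F$ erased. Extend $g_t$ to probes of $\mathcal D^{-F}$ by conditioning on $\mathcal D_{I\setminus F}$ in (6). If those values have $\mu$-probability zero, set $g_t=0$. This defines $M$ on all partially erased datasets.

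Fix a nonempty set $F$. Let $x_t=c\big(\bar g_t(\mathcal D^{-F})-\bar g_t(\mathcal D)\big)$ be the logarithm of the ratio of the two bit means, with $x_t=0$ after halting. Put $\mathsf V=\sum_tY_tx_t^2$ and $p=|F|m/n$.

**Lemma B.2.** *We have $|x_t|\le2cp$. Moreover, for all $h\ge0$,*

$$\mathbb P[\mathsf V>10c^2p^2h]\le e^{(b|F|-2h)/3}.$$

*Proof.* Fix $I$. Let $u_t$ and $u'_t$ be the probabilities that $Y_t=1$ given $(Y_{<t},\mathcal D_I)$ and given $(Y_{<t},\mathcal D_{I\setminus F})$ respectively. Let $d_t$ be the change in $g_t(I,\cdot)$ caused by erasing $F$, with $d_t=0$ after halting.

Before halting, (6) gives $|d_t|\le\min\{2,|\log(u_t/u'_t)|\}$. Since $\cosh(d/2)\ge e^{d^2/10}$ for $|d|\le2$,

$$\sqrt{u_tu'_t}\,e^{d_t^2/10}+\sqrt{(1-u_t)(1-u'_t)}\le\frac{u_t+u'_t}2+1-\frac{u_t+u'_t}2=1.$$

Put $X_I=\frac1{10}\sum_tY_td_t^2$. Applying the last inequality at each time, conditionally on $\mathcal D_I$, gives

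$$\mathbb E\left[\sqrt{\frac{\mathbb P[Y\mid\mathcal D_{I\setminus F}]}{\mathbb P[Y\mid\mathcal D_I]}}\;e^{X_I}\right]\le1.$$

The ratio under the root is at least $\omega=\mathbb P[\mathcal D_I\mid\mathcal D_{I\setminus F}]$. The erased records take at most $e^{b|F|}$ values, so $\mathbb E[1/\omega]\le e^{b|F|}$. Hölder's inequality yields

$$\mathbb Ee^{2X_I/3}\le\big(\mathbb E[\sqrt\omega\,e^{X_I}]\big)^{2/3}\big(\mathbb E[1/\omega]\big)^{1/3}\le e^{b|F|/3}.$$

Finally, $x_t=c\,\mathbb E_Id_t$. Here $d_t=0$ unless $I$ meets $F$, which has probability at most $p$. So $|x_t|\le2cp$. By Cauchy-Schwarz, $\mathsf V\le10c^2p^2\bar X$, where $\bar X$ is the average of $X_I$ over the sets $I$ that meet $F$. Jensen's inequality gives $\mathbb Ee^{2\bar X/3}\le e^{b|F|/3}$, and Markov's inequality finishes the proof. $\square$

The next lemma turns a bound on $\mathsf V$ into indistinguishability.

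**Lemma B.3.** *Let $\delta_0\in(0,1]$ and $\sigma=1/(50\log(3/\delta_0))$. Let $P,P'$ be laws on bit strings of a fixed length. Suppose that their conditional bit means $a_t,a'_t\le1/2$ satisfy $a'_t=a_te^{x_t}$ with $|x_t|\le\sigma$. If $P[\sum_tY_tx_t^2>\sigma^2]\le\delta_0$, then $P\approx_{1/5,\,4\delta_0}P'$.*

*Proof.* Let $\mathsf L_t=\log(P'/P)(Y_{\le t})$, $\mathsf V_t=\sum_{s\le t}Y_sx_s^2$ and $\lambda=\pm1/(10\sigma)$. We claim that $\exp(\lambda\mathsf L_t-8\lambda^2\mathsf V_t)$ is a $P$-supermartingale.

Drop the index $t$, and put $y=\lambda x$ and $w=a(e^x-1)/(1-a)$. The one-step multiplier has mean $ae^{y-8y^2}+(1-a)(1-w)^\lambda$. Since $|\lambda|\ge1$, $|y|\le0.1$ and $|e^x-1|\le1.06|x|$, Taylor's theorem gives

$$(1-a)(1-w)^\lambda\le(1-a)(1-\lambda w+3\lambda^2w^2)\le1-a(1+y-5y^2).$$

Also $e^{y-8y^2}\le1+y-5y^2$, because $\log(1+z)\ge z-z^2$ for $|z|\le0.15$. The claim follows.

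Stop when $\mathsf V_t$ first exceeds $\sigma^2$, or at the end of the string. At that time $\mathsf V_t\le2\sigma^2$. By Markov's inequality, the stopped value of $|\mathsf L_t|$ exceeds $1/5$ with $P$-probability at most $2e^{0.16-1/(50\sigma)}\le\delta_0$. By symmetry the same bound holds under $P'$. So the stopped laws are $(1/5,\delta_0)$-close.

In particular, the sum exceeds $\sigma^2$ with $P'$-probability at most $3\delta_0$. When it does not, the stopped string is the whole string. This proves the lemma. $\square$

## B.4 PRIVACY ON EVERY DATASET

*Proof of Proposition 4.2(ii).* Put $\delta_0=\delta/40$, $R=2\lceil5\log(1/\delta_0)\rceil$ and $f=2R+1$. Let $\sigma$ be as in Lemma B.3, and put

$$h=\frac{bf}2+\frac32\log\frac{(n+1)^f}{\beta_0\delta_0}.$$

For large $C_1$, the hypothesis gives $c(fm/n)\sqrt{10h}\le\sigma$.

**Typical datasets are stable.** Fix $F$ with $1\le|F|\le f$. Lemma B.2 gives $|x_t|\le\sigma$ and $\mathbb P[\mathsf V>\sigma^2]\le\beta_0\delta_0/(n+1)^f$. Apply Markov's inequality and a union bound over $F$. With probability $1-\beta_0$ over $\mathcal D$, we have $\mathbb P[\mathsf V>\sigma^2\mid\mathcal D]\le\delta_0$ for all such $F$. Lemma B.3 then gives

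$$M(\mathcal D^{-F})\approx_{1/5,\,4\delta_0}M(\mathcal D)\qquad\text{whenever }|F|\le f. \tag{7}$$

Call $\mathcal D^{-F}$ *stable* if $M(\mathcal D^{-F'})\approx_{2/5,\,12\delta_0}M(\mathcal D^{-F''})$ for all $F',F''\supseteq F$ of size at most $f$. This property depends only on $\mathcal D^{-F}$, and further erasures preserve it. A dataset satisfying (7) is stable with no erasures.

**The private map.** Let $F(\mathcal D)$ be a smallest set whose erasure makes $\mathcal D$ stable. Neighbors coincide once their differing record is erased, so $|F(\mathcal D)|$ changes by at most one between neighbors.

Draw $\xi\in\{0,\dots,R\}$ with probability proportional to $e^{-|\xi-R/2|/5}$. Let $\widetilde M(\mathcal D)=M(\mathcal D^{-F(\mathcal D)})$ if $|F(\mathcal D)|\le\xi$, and let $\widetilde M(\mathcal D)=\perp$ otherwise. On stable datasets $\widetilde M=M$, which gives item 2. Item 3 is Lemma B.1.

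**Privacy.** The outcome of the test is $(1/5,\delta_0)$-private, since each endpoint of the range of $\xi$ has mass at most $e^{-R/10}\le\delta_0$.

Let $\mathcal D$ and $\mathcal D'$ differ at position $i$, and suppose that both can pass the test. Then $F(\mathcal D)\cup F(\mathcal D')\cup\{i\}$ has size at most $f$, and erasing it makes the datasets equal. Using stability twice shows that their outputs on passing are $(4/5,36\delta_0)$-close. If one dataset cannot pass, we may take its output on passing to be that of the other. Composition gives $(1,37\delta_0)$-privacy, which proves item 1. $\square$

# C PROOFS OF THE LOWER BOUNDS

## C.1 THE OVERHEAD IS NECESSARY

*Proof of Theorem 4.4.* Put $\xi=2^{-k}\le\gamma/(20\ell)$ and $q=2^{6k}$.

**The family.** A prompt is a uniform tuple $(g,t_1,\dots,t_k)\in[G]\times[d]^k$. An action is a list $(a_1,\dots,a_\ell)$ of strings in $[q]^k$. For each *group* $(g,j)\in[G]\times[\ell]$, an instance specifies a word $w^{gj}\in[q]^d$ and a vector $u^{gj}\in[-U,4kU]^d$. The reward is $1$ if $a_j=(w^{gj}_{t_1},\dots,w^{gj}_{t_k})$ for some $j$, and is $0$ otherwise. We use the uniform prior on instances.

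Assign $\lceil n/m\rceil$ positions of the dataset to the groups as evenly as possible, and leave the others blank. A record of a group contains the group's name and part of its word. It shows letter $t$ with probability $p_t=1/(1+e^{-u_t})$, independently across letters and records. The stated bounds on $b$ and $|A|$ follow.

Let $\hat J(\pi;x)$ be the probability, over the prompt and the action, that the letters shown in a single record of $x$ prove the reward to be $1$. This never overestimates.

A subsample contains a nonblank record with probability at least $1-1/e$. Also,

$$\mathbb E(1-p_t)\le\frac{\log(1+e^U)}{(4k+1)U}\le\frac1{2k}.$$

So that record shows $k$ randomly chosen letters with probability at least $1/2$. The policy with all $\ell$ entries correct thus has mean evaluation at least $0.3/G=3\gamma$. Hence $\mathbb E\,\mathrm{Err}_m\le1-3\gamma$, and (3) forces

$$\mathbb EJ_\theta(\hat\pi)\ge\gamma. \tag{8}$$

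**A good policy reveals many letters.** Fix a group $(g,j)$ with word $w$, and consider the prompts that begin with $g$. Let $\alpha$ be the probability that $\hat\pi$ gets entry $j$ right on such a prompt.

For $t\in[d]$, define a list $\mathcal L_t\subseteq[q]$ from $\hat\pi$. A letter belongs to it if, for some $i\in[k]$, it is the $i$th letter of $a_j$ with probability at least $\xi/k$ given $t_i=t$. Then $|\mathcal L_t|\le k^2/\xi\le\xi^4q$.

Put $\mathcal H=\{t:w_t\in\mathcal L_t\}$. Splitting on whether all $t_i$ lie in $\mathcal H$ gives $\alpha\le(|\mathcal H|/d)^k+\xi$. Writing $\zeta=\mathbb P[|\mathcal H|>d/2]$, we get $\mathbb E\alpha\le2\xi+\zeta$.

If $\zeta\le12\xi$ for every group, then $\mathbb EJ_\theta(\hat\pi)\le14\ell\xi<\gamma$, which contradicts (8). We show that this bound on $\zeta$ holds whenever the claimed bound on $n/m$ fails. Let $N$ be the number of records in the group.

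**Pure privacy.** Here $N\le d/\epsilon$. If the group's records are blanked, the lists become independent of $w$. By group privacy,

$$\zeta\le e^{\epsilon N}2^d(\xi^4)^{d/2}\le(2e\xi^2)^d\le\xi.$$

**Approximate privacy.** Here $N\le\sqrt d/(12\epsilon kU)$. Let $\chi_t$ indicate that $t\in\mathcal H$ and $|\mathcal H|>d/2$. Let $x_{it}$ indicate that record $i$ of the group shows letter $t$.

Put $\phi_t(u)=\mathbb E[\chi_t\mid u_t=u]$. A letter that is never shown is independent of its list, so $\phi_t(-U)\le Ne^{-U}+\xi^4\le2\xi$. Differentiating the Bernoulli likelihood gives

$$\phi'_t(u)=\mathbb E\Big[\chi_t\sum_i(x_{it}-p_t)\,\Big|\,u_t=u\Big].$$

Integrating by parts and summing over $t$, we obtain

$$\frac{\zeta d}2\le\sum_t\mathbb E\chi_t\le2\xi d+\sum_{i=1}^N\mathbb EB_i,\qquad B_i=\sum_t(4kU-u_t)\,\chi_t\,(x_{it}-p_t). \tag{9}$$

Note that $|B_i|\le5kUd$. Define $B'_i$ in the same way, except that the algorithm receives an independent copy of record $i$. Given the instance and the resulting output, the variables $x_{it}-p_t$ are independent and centered, with variance at most $1/4$. Hence $\mathbb EB'_i=0$ and $\mathbb E|B'_i|\le\frac52kU\sqrt d\,\zeta$.

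Applying privacy to the positive and negative parts gives

$$\mathbb EB_i\le\sinh(\epsilon)\,\mathbb E|B'_i|+10\delta kUd\le3\epsilon kU\sqrt d\,\zeta+10\delta kUd.$$

Substituting into (9) and using the bounds on $N$ and $\delta$ yields $\zeta d/2\le2\xi d+\zeta d/4+\xi d$. Thus $\zeta\le12\xi$. $\square$

## C.2 PESSIMISM CANNOT BE DROPPED

*Proof of Proposition 4.5.* An instance is a tuple $(a_1,\dots,a_n)\in A^n$, which is also the dataset. The reward is the indicator of $\{a_1,\dots,a_n\}$, so every record is an optimal action.

Draw the instance uniformly, and let $\hat a$ be an action drawn from the private policy. If record $i$ is replaced by a fixed action, then $\hat a$ becomes independent of $a_i$. Privacy therefore gives $\mathbb P[\hat a=a_i]\le e/|A|+1/(4n)$. By a union bound, the expected reward is at most $e/12+1/4<1/2$. $\square$
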